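# Cube-root iteration bounds for BFGS-type methods in narrow curved valleys

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the number of iterations that BFGS-type methods need on the nonconvex function $F+\frac{\kappa}{2}\|c\|^2$ as $\kappa\to\infty$. The Jacobian of $c$ has full rank, the level sets are bounded, and the initial function value is bounded independently of $\kappa$. Suppose that the valley $c=0$ satisfies a curvature condition, and that the line search enforces the strong Wolfe conditions and a test at the midpoint of the step. Then, in two variables, the unmodified BFGS method reaches any fixed accuracy in $O(\kappa^{1/3})$ iterations. In any number of variables, the same bound holds for a modified BFGS method with geometric scaling. No choice of descent directions crosses the valley in fewer than order $\kappa^{1/3}$ such steps. For the scaled method, a quartic term in the line search and in the update removes the curvature condition. As an application, we bound the number of BFGS iterations on the Rosenbrock function from every initial point.

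AMS 2020 *Mathematics Subject Classification.* 65K05, 90C26, 90C30, 90C53.

*Key words and phrases.* Nonconvex optimization, BFGS method, scaling, iteration complexity, Rosenbrock function, quadratic penalty function.

## §1. Introduction

We consider the problem

$$\min f(x)=F(x)+\frac{\kappa}{2}\|c(x)\|^2,\qquad x\in R^n, \tag{1.1}$$

where $F:R^n\to R$ and $c:R^n\to R^m$ are smooth, $m<n$, and $\kappa$ is large. We write $g=\nabla f$, and $J$ for the Jacobian of $c$. A subscript $k$ means evaluation at $x_k$. The low level sets of $f$ form a narrow valley around the set $c=0$. When this valley bends, the problem is both ill-conditioned and nonconvex. Quadratic penalty functions have the form (1.1), and so does the Rosenbrock function [17]

$$f(x)=(1-x_{(1)})^2+\frac{\kappa}{2}\,(x_{(2)}-x_{(1)}^2)^2, \tag{1.2}$$

for which the usual value is $\kappa=200$.

The BFGS method moves from $x_k$ along $d_k=-B_k^{-1}g_k$, and it chooses $B_{k+1}$ so that $B_{k+1}s_k=y_k$, where $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For convex functions, its global convergence was proved by Powell [15], and the argument was developed by Byrd and Nocedal [2]. Explicit rates for convex functions were given by Jin, Jiang and Mokhtari [11] and by Ding et al. [7]. Without convexity the method can fail, even in two variables (Dai [4], Diao [6]). Powell [16] obtained a positive result in two variables, without a rate, for steps that go to the first local minimizer on each line.

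Two modifications are relevant here. Against ill-conditioning, Oren and Luenberger [14] scaled $B_k$, and Cheng and Li [3] scaled $y_k$. Against nonconvexity, Li and Fukushima [12] replaced $y_k$ by $\hat y_k=y_k+\phi_ks_k$, with $\phi_k$ proportional to $\|g_k\|$. Sugasawa and Yabe [18] combined the two ideas in the secant condition $B_{k+1}s_k=\gamma_k\hat y_k$, and proved global and superlinear convergence. These results do not tell how the number of iterations grows with $\kappa$ when both difficulties are present.

General complexity theory gives only a partial answer. The Lipschitz constants of the gradient and the Hessian of $f$ are of order $\kappa$. The standard bounds for reaching $\|g\|\le\varepsilon$ are therefore $O(\kappa\varepsilon^{-2})$ for steepest descent and $O(\kappa^{1/2}\varepsilon^{-3/2})$ for the cubically regularized Newton method [13]. Penalty methods were analyzed by El Bourkhissi and Necoara [8] and by Goyens and Grapiglia [9]. In [8], a method that linearizes $c$ finds an $\varepsilon$-KKT point in $O(\varepsilon^{-5/2})$ iterations with $\kappa$ of order $1/\varepsilon$. Jarre [10] bounded from below the number of segments of a descent path in a particular winding valley, as a function of $n$. Brooks [1] observed numerically that the Levenberg–Marquardt method takes about $\kappa^{0.33}$ iterations, in our notation, on a variant of (1.2).

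In this paper, we prove a cube-root law for BFGS-type methods. We assume that $J$ has full rank, that the level sets are bounded and that $f(x_0)$ is bounded independently of $\kappa$. Accuracy is measured by

$$r(x)=t(x)+\kappa^{-1/2}\|g(x)\|,\qquad t(x)=\|\Pi(x)\nabla F(x)\|=\|\Pi(x)g(x)\|,$$

where $\Pi(x)$ is the orthogonal projector onto the null space of $J(x)$. Thus $t$ is the slope along the valley. A small $r$ signals an approximate KKT point of $\min\{F:c=0\}$, which is weaker than a small $\|g\|$.

In the following three results, the valley satisfies a curvature condition, the line search is a strong Wolfe search with a midpoint test, and $B_0$ is fixed.

1. For $n=2$, the unmodified BFGS method and the Li–Fukushima method reach $r\le\varepsilon$ in $O(\kappa^{1/3}\varepsilon^{-4/3})$ iterations, provided that $\kappa^{-1/2}\le\varepsilon\le1$ (Theorem 3.7).
2. For every $n$, a modified scaling BFGS method with geometrically growing $\gamma_k$ reaches $r\le\varepsilon$ in $O(\kappa^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2})$ iterations (Theorem 3.9).
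3. Every descent method with this line search needs at least order $\kappa^{1/3}$ iterations to travel a fixed distance, even if it uses the Hessian (Theorem 3.3).

If the only stationary point in the valley is a nondegenerate zero of $f$, the methods in 1 and 2 reach $f\le\varepsilon$ in $O(\kappa^{1/3}+\ln(1/\varepsilon))$ iterations. These methods use only $f$ and $g$, and do not know $\kappa$. A variant of the second method that uses $\kappa$ needs no curvature condition. All our bounds count iterations, not trial points of the line search.

Section 2 states the method and three choices of its parameters. Section 3 contains the lower bound, the upper bounds and the superlinear convergence. Section 4 applies them to Rosenbrock functions and penalty functions.

## §2. Modified scaling BFGS method

The following algorithm contains all the methods that we study.

**[Algorithm]**

**Step 0.** Take $x_0$, a symmetric positive definite $B_0$, and $0<\sigma_1<\sigma_2<1$. Set $k:=0$.

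**Step 1.** If $g_k=0$, stop. Otherwise set $d_k=-B_k^{-1}g_k$.

**Step 2.** Find $\alpha_k>0$ such that $s_k=\alpha_kd_k$ satisfies

$$f(x_k+s_k)\le f_k+\sigma_1g_k^Ts_k, \tag{2.1}$$
$$|g(x_k+s_k)^Ts_k|\le\sigma_2|g_k^Ts_k|, \tag{2.2}$$
$$f(x_k+\tfrac12s_k)\le f_k. \tag{2.3}$$

**Step 3.** Set $x_{k+1}=x_k+s_k$, $\hat y_k=y_k+\phi_ks_k$ and

$$B_{k+1}=\omega_k\left(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right)+\gamma_k\frac{\hat y_k\hat y_k^T}{\hat y_k^Ts_k}. \tag{2.4}$$

**Step 4.** Increase $k$ by one and return to Step 1.

Conditions (2.1) and (2.2) are the strong Wolfe conditions. Condition (2.3) prevents a jump over a ridge, and it follows from (2.1) if $f$ is quasiconvex along the step. When $f$ is bounded below, all three hold at the smallest $\alpha>0$ with $g(x_k+\alpha d_k)^Td_k=\sigma_1g_k^Td_k$. Our results allow any acceptable step size.

We fix $\bar\gamma\ge1$, $\delta>0$, $\omega\in(0,1)$ and $\xi\ge0$, and consider three choices.

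**(i)** Let $\omega_k=1$, $1/\bar\gamma\le\gamma_k\le\bar\gamma$ and $0\le\phi_k\le\delta(1+\|g_k\|)$. This includes the standard BFGS method ($\gamma_k=1$, $\phi_k=0$) and the Li–Fukushima method ($\gamma_k=1$, $\phi_k=\delta\|g_k\|$).

**(ii)** Let $\gamma_k=1$ and

$$(\omega_k,\phi_k)=\begin{cases}(\omega,\ \delta(1+\|g_k\|))&\text{if }\|g_k\|>\xi,\\ (1,\ \delta\|g_k\|)&\text{otherwise.}\end{cases}$$

Dividing $B_{k+1}$ by $\omega_0\cdots\omega_k$ turns this into the update of [18] with the scaling factor $(\omega_0\cdots\omega_k)^{-1}$, and it changes only the length of the search directions. The switch at $\xi$ is also taken from [18]. The scaling serves to forget old curvature, because a direction that is stiff at one place can be tangent to the valley at another.

**(iii)** Proceed as in (ii), with two changes when $\|g_k\|>\xi$. Add $\kappa\|s_k\|^2$ to $\phi_k$, and replace (2.1)–(2.3) by

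$$f_{k+1}+\frac\kappa4\|s_k\|^4\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k+\kappa\|s_k\|^4\ge\sigma_2g_k^Ts_k. \tag{2.5}$$

These are the ordinary Wolfe conditions for $f(x)+\frac\kappa4\|x-x_k\|^4$, so they can be satisfied.

We use the notation

$$\Delta_k=-g_k^Ts_k,\quad D_k=f_k-f_{k+1},\quad u_k=\|s_k\|,\quad Y_k=\hat y_k^Ts_k,\quad a_k=g_k^TB_k^{-1}g_k.$$

For all three choices,

$$D_k\ge\sigma_1\Delta_k>0,\qquad Y_k\ge(1-\sigma_2)\Delta_k. \tag{2.6}$$

Hence every $B_k$ is positive definite.

## §3. Complexity analysis

We work under the following assumption.

**Assumption A**

(1) $F$ and $c$ are three times continuously differentiable, and $F\ge0$.

(2) For some constants $\bar f,\bar c>0$, the set $\Omega=\{x\mid F(x)\le\bar f,\ \|c(x)\|\le\bar c\}$ is bounded, and $J$ has rank $m$ on $\Omega$.

(3) $f(x_0)\le\bar f$.

Let $K\ge2$ be such that $K^{-1}I\preceq B_0\preceq KI$. The letter $C$ denotes positive constants that depend only on $F,c,\bar f,\bar c$ and $\sigma_1,\sigma_2,\bar\gamma,\delta,\omega$. They do not depend on $\kappa,K,\xi,x_0$, the tolerance or the step sizes. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. **Throughout this section, $\kappa\ge\kappa_0$, where $\kappa_0\ge4$ is a sufficiently large constant of the same kind.**

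Since $f_k\le\bar f$, the iterates lie in $\Omega$, and the derivatives of $F$ and $c$ up to third order are bounded on the segments between them. Put

$$e_k=c_{k+1}-c_k,\qquad \mu_k=1+\kappa\|c_k\|.$$

From $g=\nabla F+\kappa J^Tc$ and the rank condition, we have

$$\mu_k\asymp1+\|g_k\|,\qquad \mu_k\lesssim\sqrt\kappa. \tag{3.1}$$

Some results need one or both of two further assumptions.

**Assumption B** There is $\nu>0$ such that, for all $x,x'\in\Omega$,

$$\left\|c(x)-2c\left(\tfrac{x+x'}2\right)+c(x')\right\|+\|x-x'\|\,\|c(x)-c(x')\|\ge\nu\|x-x'\|^2.$$

**Assumption C** There is $x^*$ with $F(x^*)=0$ and $c(x^*)=0$ such that $\|x-x^*\|\lesssim t(x)+\|c(x)\|$ on $\Omega$.

Assumption B is the curvature condition. It says that the valley bends in every tangent direction and contains no three distinct, equally spaced collinear points. Examples are given in Section 4.

### 3.1. Length of a step and the lower bound

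The results of this subsection do not use the updating formula.

**Lemma 3.1.** *Under Assumption A, every step with $\Delta_k>0$ and $D_k\ge0$ satisfies*

$$\kappa\|e_k\|^2\lesssim\Delta_k+\mu_ku_k^2,\qquad D_k\lesssim\Delta_k+\mu_ku_k^2, \tag{3.2}$$
$$y_k=\kappa J_{k+1}^Te_k+O(\mu_ku_k)=\kappa J_k^Te_k+O(\mu_{k+1}u_k). \tag{3.3}$$

*Proof.* Expanding $\|c_k+e_k\|^2$, we get

$$\Delta_k-D_k=(F_{k+1}-F_k-\nabla F_k^Ts_k)+\kappa c_k^T(e_k-J_ks_k)+\frac\kappa2\|e_k\|^2.$$

The first two terms on the right are $O(\mu_ku_k^2)$, which proves (3.2). Relation (3.3) follows from

$$J_{k+1}^Tc_{k+1}-J_k^Tc_k=J_{k+1}^Te_k+(J_{k+1}-J_k)^Tc_k=J_k^Te_k+(J_{k+1}-J_k)^Tc_{k+1}.\qquad\square$$

The next lemma shows that a long step must produce a large decrease.

**Lemma 3.2.** *Under Assumptions A and B, every step with $\Delta_k>0$ that satisfies* (2.1)–(2.3) *obeys*

$$\kappa u_k^4\lesssim D_k+\frac{\mu_k^4}{\kappa^3}\lesssim D_k+\frac1\kappa. \tag{3.4}$$

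*Proof.* For a function $\varphi$ on $[0,1]$, let

$$\mathcal L\varphi=\varphi(\tfrac12)-\tfrac12(\varphi(0)+\varphi(1))+\tfrac18(\varphi'(1)-\varphi'(0)).$$

This functional vanishes on cubics, and its value on $z^4$ is $1/16$. For $\varphi(z)=f(x_k+zs_k)$, conditions (2.1)–(2.3) give

$$\mathcal L\varphi\le\tfrac12D_k+\tfrac18y_k^Ts_k\le\tfrac12D_k+\tfrac14\Delta_k\lesssim D_k.$$

Let $q(z)=c(x_k+zs_k)$, and let $\bar q$ be its quadratic interpolant at $0,\frac12,1$. The leading coefficient of $\bar q$ is $2\hat e$, where $\hat e=q(0)-2q(\frac12)+q(1)$. Hence $\mathcal L(\frac\kappa2\|\bar q\|^2)=\frac\kappa8\|\hat e\|^2$. We have $q'-\bar q'=O(u_k^3)$, and the contribution of $F$ to $\mathcal L\varphi$ is $O(u_k^3)$. Therefore

$$\mathcal L\varphi=\frac\kappa8\|\hat e\|^2+O\big((\mu_k+\kappa\|e_k\|)u_k^3\big).$$

Assumption B now yields

$$\kappa u_k^4\lesssim\kappa\|\hat e\|^2+\kappa\|e_k\|^2u_k^2\lesssim D_k+\mu_ku_k^3+\kappa\|e_k\|u_k^3+\kappa\|e_k\|^2u_k^2.$$

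By Young's inequality, the third term can be absorbed into the left side and the last term. Since $u_k$ is bounded, (3.2) shows that the last term is $\lesssim D_k+\mu_ku_k^3$. Thus $\kappa u_k^4\lesssim D_k+\mu_ku_k^3$. Another use of Young's inequality, together with (3.1), gives (3.4). □

**Theorem 3.3.** *Suppose that Assumptions A and B hold. Let $x_0,\dots,x_N$ be generated along arbitrary descent directions by steps that satisfy* (2.1)–(2.3). *Then*

$$N\gtrsim\kappa^{1/3}\|x_N-x_0\|^{4/3}.$$

*Proof.* Since $\Omega$ is bounded, we may assume $N\le\kappa$. Hölder's inequality and (3.4) give

$$\|x_N-x_0\|^4\le N^3\sum_{k<N}u_k^4\lesssim\frac{N^3}\kappa\left(\bar f+\frac N\kappa\right)\lesssim\frac{N^3}\kappa.\qquad\square$$

We also record what Assumption C provides.

**Lemma 3.4.** *Under Assumptions A and C, we have $f\asymp r^2$ on $\Omega$. Moreover, there is a constant $\theta\in(0,1]$ such that $f_{k+1}\le f_k\le\theta/\kappa$ implies*

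$$y_k^Ts_k\gtrsim\kappa\|J_ks_k\|^2+u_k^2. \tag{3.5}$$

*Proof.* Since $F$ is smooth and nonnegative, $\|\nabla F\|^2\lesssim F$ on $\Omega$. Hence $r^2\lesssim f$. Conversely, $\nabla F(x^*)=0$ gives $F+\|\nabla F\|^2\lesssim\|x-x^*\|^2\lesssim t^2+\|c\|^2$. It follows that

$$\kappa\|c\|\lesssim\|g\|+\|\nabla F\|\lesssim\|g\|+\|c\|.$$

For large $\kappa$ this gives $\kappa\|c\|\lesssim\|g\|$, and so $f\lesssim r^2$.

The matrix $\nabla^2F(x^*)+J(x^*)^TJ(x^*)$ is positive definite. Indeed, both terms are positive semidefinite. A common null vector $v\ne0$ would give $t+\|c\|=O(z^2)$ at $x^*+zv$, contrary to Assumption C.

Let $f_{k+1}\le f_k\le\theta/\kappa$. For $j=k,k+1$ we have $\kappa\|c_j\|\le\sqrt{2\theta}$, $\|x_j-x^*\|^2\lesssim\theta/\kappa$ and $J_js_k=e_k+O(u_k^2)$. In particular $\kappa u_k^2\lesssim\theta$. Consequently,

$$y_k^Ts_k=s_k^T\nabla^2F(x^*)s_k+\kappa\|e_k\|^2+O(\sqrt\theta\,u_k^2)\ge s_k^T\left(\nabla^2F(x^*)+\frac\kappa2J_k^TJ_k\right)s_k-C\sqrt\theta\,u_k^2.$$

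Since $\kappa\ge4$, inequality (3.5) holds when $\theta$ is small. □

For $0<\varepsilon\le1$, let $N_r(\varepsilon)$ and $N_f(\varepsilon)$ be the first indices with $r_k\le\varepsilon$ and $f_k\le\varepsilon$, respectively. To estimate $N_f$, we use the increasing concave function $\psi(z)=(\kappa z)^{1/3}+\ln z$. If $f_N>\varepsilon$, then concavity gives

$$\sum_{k<N}\psi'(f_k)D_k\le\psi(\bar f)-\psi(\varepsilon)\lesssim\kappa^{1/3}+\ln\frac1\varepsilon,\qquad\text{where }\ \psi'(z)\asymp\frac{1+(\kappa z)^{1/3}}z. \tag{3.6}$$

### 3.2. Two variables

In the plane, the strong Wolfe condition makes the update forget old curvature without any scaling. We express this by a potential function that takes the place of the function $\mathrm{Tr}(B)-\ln\det B$ of [2].

For positive definite $2\times2$ matrices $M,B$ and for $g\ne0$, let $\|v\|_M=(v^TMv)^{1/2}$ and

$$W(M;B,g)=\frac{\left(\vartheta\|B^{-1}g\|_M+\|g\|_{M^{-1}}\right)^3}{\vartheta\,g^TB^{-1}g},\qquad\vartheta=\frac{\det B}{\det M}.$$

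The Cauchy–Schwarz inequality gives $W\ge\|g\|_{M^{-1}}$. If the norms of $M$ and $M'$ are equivalent within a factor $\chi\ge1$, then $\vartheta$ changes by at most a factor $\chi^4$. Hence

$$W(M';B,g)\le\chi^{20}\,W(M;B,g). \tag{3.7}$$

**Lemma 3.5.** *Let $n=2$, $L\ge1$ and $g,g_+\ne0$. Let $s=-\alpha B^{-1}g$ with $\alpha>0$, and put*

$$\Delta=-g^Ts,\qquad Y=\hat y^Ts,\qquad B_+=B-\frac{Bss^TB}{s^TBs}+\gamma\frac{\hat y\hat y^T}Y.$$

*Suppose that $|g_+^Ts|\le\sigma_2\Delta$, $Y\ge(1-\sigma_2)\Delta$, $1/L\le\gamma\le L$, and*

$$\|g_+-g\|_{M^{-1}}+\|\hat y\|_{M^{-1}}\le L\|s\|_M,\qquad\zeta:=\frac{\|s\|_M}{\|g\|_{M^{-1}}}\le L.$$

*Then there are positive constants $C_0$ and $\eta_0$, depending only on $L$ and $\sigma_2$, such that*

$$\frac{W(M;B_+,g_+)}{W(M;B,g)}\le\begin{cases}C_0&\text{always},\\ (1+\sigma_2)/2&\text{if }\zeta\le\eta_0.\end{cases}$$

*Proof.* Constants in this proof depend only on $L$ and $\sigma_2$. By a linear change of variables, we may assume $M=I$. Dividing all the vectors by $\|g\|$, we may also assume $\|g\|=1$, so that $\|s\|=\zeta$.

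Let $g^\perp$ be $g$ rotated through a right angle, and put

$$p=Bg^\perp,\qquad b=(g^\perp)^TBg^\perp,\qquad\pi=\|p\|.$$

Define $p_+$ and $b_+$ in the same way from $B_+$ and $g_+$. The formula for the inverse of a $2\times2$ matrix gives $\pi=\det B\,\|B^{-1}g\|$ and $b=\det B\,g^TB^{-1}g$. Hence the two values of the potential are

$$W=\frac{(\pi+1)^3}b,\qquad W_+=\frac{(\|p_+\|+\|g_+\|)^3}{b_+},$$

and $\Delta/\zeta=b/\pi$.

The symmetric matrix $\tilde B=B-Bss^TB/s^TBs$ satisfies $\tilde Bs=0$. It also satisfies $\tilde Bg^\perp=p$, because $Bs$ is parallel to $g$. Let $\beta=g_+^Ts/g^Ts$, so that $|\beta|\le\sigma_2$. The vector $g_+-\beta g$ is orthogonal to $s$, so its rotation is parallel to $s$. Thus

$$\tilde Bg_+^\perp=\beta p,\qquad(g_+^\perp)^T\tilde Bg_+^\perp=\beta^2b.$$

Next, let $v=g_++\beta(\Delta/Y)\hat y$ and $w=\|v\|$. Since $v^Ts=0$, we have $\hat y^Tg_+^\perp=\hat y^Tv^\perp=\pm wY/\zeta$. We obtain

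$$p_+=\beta p\pm\frac{\gamma w}\zeta\,\hat y,\qquad b_+=\beta^2b+\frac{\gamma Yw^2}{\zeta^2}\ge b\left(\beta^2+\frac{w^2}{C\pi\zeta}\right). \tag{3.8}$$

The definition of $v$ gives $\big|\|g_+\|-w\big|\le C|\beta|\zeta$. Also, $\big|\|g_+\|-1\big|\le L\zeta$. Hence $w\le C$ and

$$S:=\|p_+\|+\|g_+\|\le|\beta|(\pi+C\zeta)+Cw\le\sigma_2\pi+C.$$

Applying the Cauchy–Schwarz inequality to the middle expression and using (3.8), we get

$$S^2\le\frac{b_+}b\left((\pi+C\zeta)^2+C\pi\zeta\right)\le\frac{b_+}b(\pi+C_1\zeta)^2.$$

Therefore

$$\frac{W_+}W\le\left(\frac{\pi+C_1\zeta}{\pi+1}\right)^2\frac{\sigma_2\pi+C}{\pi+1}.$$

The right side is bounded. If $C_1\zeta\le1$ and $\pi$ exceeds a suitable constant $\pi_0$, it is at most $(1+\sigma_2)/2$.

It remains to treat $\pi\le\pi_0$. For small $\zeta$ we have $w\ge1/2$. Then (3.8) and $S\le\sigma_2\pi+C$ give $W_+/W\le C\pi_0\zeta$, which is at most $1/2$ when $\zeta$ is small enough. □

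We apply this lemma in a metric that moves with the valley. Define

$$\lambda_k=\mu_k+(\kappa t_k^2)^{1/3},\qquad M_k=\kappa J_k^TJ_k+\lambda_kI,\qquad E_k=\frac{\lambda_k^2}\kappa,$$
$$\Gamma_k=\|g_k\|_{M_k^{-1}},\qquad\tau_k=\frac{\|s_k\|_{M_k}}{\sqrt{E_k}}.$$

**Lemma 3.6.** *Under Assumptions A and B, choice* (i) *has the following properties.*

(a) *$E_k\asymp\Gamma_k^2+1/\kappa$ and $\Gamma_k^2\gtrsim\min\{r_k^2,\ \kappa^{-1/3}r_k^{4/3}\}$.*

(b) *$\|s_k\|_{M_k}^2\lesssim D_k+\sqrt{D_kE_k}+\kappa^{-1/2}E_k$ and $\tau_k\lesssim1$.*

(c) *$\|y_k\|_{M_k^{-1}}+\|\hat y_k\|_{M_k^{-1}}\lesssim\|s_k\|_{M_k}$.*

(d) *The norms of $M_k$ and $M_{k+1}$ are equivalent within a factor $\chi_k\ge1$ such that $\chi_k\sqrt{\lambda_{k+1}/\lambda_k}\le1+C\tau_k^{2/3}$.*

*Proof.* We omit the subscript $k$.

(a) We have $1\le\lambda\lesssim\sqrt\kappa$. The matrix $M$ acts as $\lambda I$ on the null space of $J$, and its other eigenvalues are of order $\kappa$. Hence

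$$\kappa\Gamma^2\asymp\|g\|^2+\frac{\kappa t^2}\lambda\lesssim\lambda^2.$$

Either $\mu\ge\lambda/2$ or $\kappa t^2\ge\lambda^3/8$, so $\lambda^2\lesssim1+\kappa\Gamma^2$. This proves the first claim. The second follows from $r^2\lesssim\lambda\Gamma^2\lesssim(1+\sqrt\kappa\,\Gamma)\Gamma^2$.

(b) From $Js=e+O(u^2)$ and (3.2), we get

$$\|s\|_M^2\lesssim\Delta+\kappa u^4+\lambda u^2,\qquad\text{where }\ \lambda u^2=\sqrt{E\,\kappa u^4}. \tag{3.9}$$

By (3.4) and (3.1), $\kappa u^4\lesssim D+E/\kappa$. Together with $\Delta\lesssim D$, this proves the first claim.

By (3.2) we also have $\kappa u^4\lesssim\Delta+\sqrt{E\,\kappa u^4}+E$, and hence $\kappa u^4\lesssim\Delta+E$. Since $\Delta\le\Gamma\|s\|_M\lesssim\sqrt E\,\|s\|_M$, relation (3.9) gives $\tau^2\lesssim\tau+1$. Thus $\tau\lesssim1$.

(c) The definition of $\tau$ gives $\kappa u^2\le\tau^2\lambda$ and $\kappa\|Js\|\le\tau\lambda$. Therefore

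$$\sqrt\kappa\,\|e\|\lesssim\|s\|_M,\qquad\kappa\|e\|\lesssim\tau\lambda. \tag{3.10}$$

Thus $\mu_{k+1}\lesssim\lambda$, and also $\phi\lesssim\lambda$. By (3.3), both $y$ and $\hat y$ have the form $\kappa J^Te+O(\lambda u)$. Their $M^{-1}$-norms are therefore $\lesssim\sqrt\kappa\|e\|+\sqrt\lambda\,u\lesssim\|s\|_M$.

(d) The function $t$ is Lipschitz continuous on $\Omega$. By (3.10),

$$|\lambda_{k+1}-\lambda|\le\kappa\|e\|+C(\kappa u^2)^{1/3}\lesssim\tau^{2/3}\lambda.$$

Moreover, $\sqrt\kappa\|J_{k+1}-J\|\lesssim\tau\sqrt\lambda$. Since $\|v\|_M$ is the Euclidean norm of the pair $(\sqrt\kappa Jv,\sqrt\lambda v)$, we get

$$\big|\|v\|_{M_{k+1}}-\|v\|_M\big|\lesssim\tau^{2/3}\sqrt\lambda\,\|v\|.$$

Now use $\|v\|\le\|v\|_{M_j}/\sqrt{\lambda_j}$ for $j=k,k+1$. It shows that we can take

$$\chi=1+C\tau^{2/3}\max\left\{1,\sqrt{\lambda/\lambda_{k+1}}\right\}.$$

Since $\lambda_{k+1}/\lambda\le1+C\tau^{2/3}$ and $\tau\lesssim1$, the claim follows. □

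**Theorem 3.7.** *Let $n=2$, let Assumptions A and B hold, and use choice* (i). *Then*

$$N_r(\varepsilon)\lesssim\kappa^{1/3}\varepsilon^{-4/3}+\ln K\qquad\text{for }\ \kappa^{-1/2}\le\varepsilon\le1. \tag{3.11}$$

*If Assumption C also holds, then*

$$N_f(\varepsilon)\lesssim\kappa^{1/3}+\ln\frac K\varepsilon\qquad\text{for }\ 0<\varepsilon\le1. \tag{3.12}$$

*Proof.* Let $N$ be any index smaller than the one to be estimated. Put $\zeta_k=\|s_k\|_{M_k}/\Gamma_k$. We first show that, for $k<N$,

$$\zeta_k\lesssim1,\qquad\zeta_k^2\Gamma_k^2\lesssim D_k+\sqrt{D_k}\,\Gamma_k+\kappa^{-1/2}\Gamma_k^2. \tag{3.13}$$

If $\kappa r_k^2\gtrsim1$, Lemma 3.6(a) gives $E_k\asymp\Gamma_k^2$, and (3.13) follows from Lemma 3.6(b). This covers the setting of (3.11). By Lemma 3.4, it also covers the setting of (3.12) when $\kappa f_k>\theta$.

In the remaining case, Assumption C holds and $\kappa f_k\le\theta$. Then $\lambda_k\lesssim1$, so (3.5) and (2.2) give

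$$\|s_k\|_{M_k}^2\lesssim y_k^Ts_k\le2\Delta_k\le2\Gamma_k\|s_k\|_{M_k}.$$

Since $\Delta_k\lesssim D_k$, we obtain (3.13) again.

By (3.13) and Lemma 3.6(c), Lemma 3.5 applies to each step with $M=M_k$ and a constant $L$. Define

$$\Phi_k=\lambda_k^{10}\,W(M_k;B_k,g_k).$$

Inequality (3.7) and Lemma 3.6(d) yield

$$\frac{\Phi_{k+1}}{\Phi_k}\le\left(1+C\tau_k^{2/3}\right)^{20}\frac{W(M_k;B_{k+1},g_{k+1})}{W(M_k;B_k,g_k)}.$$

Lemma 3.6(a) gives $\tau_k\lesssim\zeta_k$. Hence there is a constant $\eta>0$ such that

$$\Phi_{k+1}\le\frac{3+\sigma_2}4\,\Phi_k\quad\text{if }\zeta_k\le\eta,\qquad\Phi_{k+1}\le C\Phi_k\quad\text{otherwise}.$$

We call the steps with $\zeta_k>\eta$ *long*, and let $N'$ be their number. We have $\ln\Phi_0\lesssim\ln(\kappa K)$, because $I\preceq M_0\preceq C\kappa I$, $\|g_0\|\lesssim\sqrt\kappa$ and $W$ is homogeneous of degree one in $g$. In both settings $r_N\gtrsim\varepsilon$, so $\Phi_N\ge\Gamma_N\gtrsim\varepsilon/\sqrt\kappa$. It follows that

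$$N\lesssim N'+\ln\frac{\kappa K}\varepsilon. \tag{3.14}$$

The constant $\eta$ does not depend on $\kappa$. Enlarging $\kappa_0$, we see from (3.13) that every long step satisfies

$$D_k\gtrsim\Gamma_k^2\gtrsim\min\{r_k^2,\ \kappa^{-1/3}r_k^{4/3}\}.$$

In the setting of (3.11), this is $\gtrsim\kappa^{-1/3}\varepsilon^{4/3}$, so $N'\lesssim\kappa^{1/3}\varepsilon^{-4/3}$. In the setting of (3.12), it gives $\psi'(f_k)D_k\gtrsim1$, so $N'\lesssim\kappa^{1/3}+\ln(1/\varepsilon)$ by (3.6). Substitution in (3.14) proves both bounds. □

### 3.3. Any number of variables

We now turn to choices (ii) and (iii). Let $N_g$ be the first index with $\|g_k\|\le\xi$, and put

$$\rho=\sqrt\omega,\qquad R_k=1+\sum_{i<k}\rho^{k-i}\sqrt{\kappa D_i}.$$

The next lemma shows that $B_k$ can be large along the valley only because of the initial matrix, a large gradient or a recent large decrease of $f$.

**Lemma 3.8.** *Let Assumption A hold. Use either choice* (ii) *under Assumption B, or choice* (iii). *Then, for $k<N_g$, we have $\|B_k\|\le\omega^kK+C\kappa$ and*

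$$\frac1{a_k}\lesssim(1+\omega^kK)\left(\kappa^{1/3}r_k^{-4/3}+R_kr_k^{-2}\right). \tag{3.15}$$

*Proof.* Let $j<k$ and $h_j=1+\sqrt{\kappa D_j}$. By Lemma 3.2 for choice (ii), and by (2.5) for choice (iii),

$$\kappa u_j^4\lesssim D_j+1/\kappa,\qquad\text{that is,}\qquad\kappa u_j^2\lesssim h_j. \tag{3.16}$$

Both choices satisfy $Y_j\ge(1-\sigma_2)\Delta_j+\delta(1+\|g_j\|)u_j^2$. Hence (3.1) and (3.2) give

$$Y_j\gtrsim\kappa\|e_j\|^2+\mu_ju_j^2+D_j.$$

By (3.3), $\hat y_j=\kappa J_{j+1}^Te_j+O(\mu_ju_j)$ for choice (ii). Choice (iii) adds the vector $\kappa u_j^2s_j$, and in that case $Y_j\gtrsim D_j\ge\kappa u_j^4/4$. In both cases, every unit vector $v$ satisfies

$$\frac{(\hat y_j^Tv)^2}{Y_j}\lesssim\kappa\|J_{j+1}v\|^2+\mu_j+\kappa u_j^2. \tag{3.17}$$

Dropping the negative terms in (2.4), we have

$$B_k\preceq\omega^kB_0+\sum_{j<k}\omega^{k-1-j}\,\frac{\hat y_j\hat y_j^T}{Y_j}. \tag{3.18}$$

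The right side of (3.17) is $O(\kappa)$, so the bound on $\|B_k\|$ follows.

Now let $v$ be a unit vector with $J_kv=0$. Then $\|J_{j+1}v\|\lesssim\|x_k-x_{j+1}\|$, and (3.16) gives

$$\kappa\|J_{j+1}v\|^2+\kappa u_j^2\lesssim(k-j)\sum_{i=j}^{k-1}h_i\lesssim(k-j)\rho^{-(k-j)}R_k. \tag{3.19}$$

To estimate $\mu_j$, we use (3.2), (3.16) and Young's inequality. For $i<k$,

$$\mu_i-\mu_{i+1}\le\kappa\|e_i\|\le C\left(h_i+\sqrt{\mu_ih_i}\right)\le(1-\rho)\mu_i+Ch_i.$$

Thus $\rho\mu_i\le\mu_{i+1}+Ch_i$. Iterating from $i=j$ to $i=k-1$, we get

$$\mu_j\lesssim\rho^{-(k-j)}(\mu_k+R_k). \tag{3.20}$$

We substitute (3.17), (3.19) and (3.20) in (3.18). Since $\omega=\rho^2$ and $\sum_ll\rho^l<\infty$, we obtain

$$v^TB_kv\le\omega^kK+C(\|g_k\|+R_k).$$

We have $a_k\ge\|g_k\|^2/\|B_k\|$ and $a_k\ge(g_k^Tv)^2/v^TB_kv$. Taking $v$ parallel to $\Pi(x_k)g_k$ when this vector is nonzero, and using $R_k\ge1$, we find

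$$(1+\omega^kK)\,a_k\gtrsim\frac{\|g_k\|^2}\kappa+\frac{t_k^2}{\|g_k\|+R_k}\gtrsim\frac{\|g_k\|^2}\kappa+\frac{r_k^2}{\|g_k\|+R_k}.$$

If $\|g_k\|\le R_k$, the right side is at least $r_k^2/(2R_k)$. Otherwise it is at least

$$\min_{z>0}\left(\frac{z^2}\kappa+\frac{r_k^2}{2z}\right)\gtrsim\kappa^{-1/3}r_k^{4/3}.$$

This proves (3.15). □

**Theorem 3.9.** *Let Assumption A hold. Use either choice* (ii) *under Assumption B, or choice* (iii). *Then, for $0<\varepsilon\le1$,*

$$\min\{N_r(\varepsilon),N_g\}\lesssim\kappa^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2}+\ln^2K. \tag{3.21}$$

*If Assumption C also holds, then*

$$\min\{N_f(\varepsilon),N_g\}\lesssim\kappa^{1/3}+\ln\frac1\varepsilon+\ln^2K. \tag{3.22}$$

Since $r\le2\|g\|$, the left side of (3.21) equals $N_r(\varepsilon)$ when $\xi\le\varepsilon/2$. Similarly, by Lemma 3.4, the left side of (3.22) equals $N_f(\varepsilon)$ when $\xi\le\sqrt\varepsilon/C$.

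*Proof.* Let $N$ be any index smaller than the one to be estimated. We may assume $N\ge\ln\kappa+\ln^2K$.

We start from the determinant, as in [15]. Since $s_k^TB_ks_k=\Delta_k^2/a_k$, the determinant formula for the BFGS update and (2.6) give

$$\frac{\det B_{k+1}}{\det B_k}=\omega_k^{n-1}\frac{Y_ka_k}{\Delta_k^2}\gtrsim\frac{a_k}{D_k}. \tag{3.23}$$

Lemma 3.8 shows that $\det B_N/\det B_0\le(C\kappa K^2)^n$. Also, $\sum_k\ln(1+\omega^kK)\lesssim\ln^2K$. Multiplying (3.23) over $k<N$ and using (3.15), we obtain

$$\left(\prod_{k<N}D_k\left(\kappa^{1/3}r_k^{-4/3}+R_kr_k^{-2}\right)\right)^{1/N}\gtrsim1. \tag{3.24}$$

To prove (3.21), let $\bar D=\bar f/N$. The mean of the $D_k$ is at most $\bar D$. By the Cauchy–Schwarz inequality, the mean of the $R_k$ is $\lesssim1+\sqrt{\kappa\bar D}$. We use $r_k>\varepsilon$ and apply the arithmetic–geometric mean inequality to each of the two factors in (3.24). This gives

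$$1\lesssim\bar D\left(\kappa^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2}+\varepsilon^{-2}\sqrt{\kappa\bar D}\right).$$

Hence $\bar D\gtrsim\min\{\kappa^{-1/3}\varepsilon^{4/3},\varepsilon^2\}$, which proves (3.21).

To prove (3.22), let $z_k=(\kappa f_k)^{1/3}$ and $T=\kappa^{1/3}+\ln(1/\varepsilon)$. Since $r_k^2\asymp f_k$, we have

$$\kappa^{1/3}r_k^{-4/3}+R_kr_k^{-2}\lesssim\psi'(f_k)\,Q_k^{3/2},\qquad Q_k=\left(1+\frac{R_k}{1+z_k}\right)^{2/3}.$$

The sequence $\{z_k\}$ decreases. For $i<k$,

$$\kappa D_i\le z_i^3-z_k^3\le3z_i^2(z_i-z_k),\qquad z_i\le(1+z_k)(1+z_i-z_k).$$

Thus $\sqrt{\kappa D_i}/(1+z_k)\le\sqrt3\,(1+z_i-z_k)^{3/2}$. The subadditivity of the power $2/3$ gives

$$Q_k\lesssim1+\sum_{l=1}^k\rho^{2l/3}(1+z_{k-l}-z_k).$$

For each $l$, we have $\sum_{l\le k<N}(z_{k-l}-z_k)\le lz_0$. Hence $\sum_{k<N}Q_k\lesssim N+z_0\lesssim N+T$. Combining this with (3.6) and (3.24), again by the arithmetic–geometric mean inequality, we get

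$$1\lesssim\frac TN\left(1+\frac TN\right)^{3/2}.$$

Therefore $N\lesssim T$. □

### 3.4. Superlinear convergence

With $\xi>0$, the scaled methods keep the asymptotic properties established in [12] and [18].

**Proposition 3.10.** *Let Assumption A hold, and fix $\kappa$ and $\xi>0$. If choice* (ii) *or* (iii) *generates an infinite sequence, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Suppose further that $\sigma_1<1/2$, that $\alpha_k=1$ is taken whenever it is acceptable, and that $\{x_k\}$ converges to a point $x^*$ with $\nabla^2f(x^*)$ positive definite. Then the convergence is Q-superlinear. The last hypothesis always holds under Assumption C.*

*Proof.* Suppose that $\inf_k\|g_k\|>0$. In this paragraph, constants may depend on this infimum, on $\kappa$ and on $K$. We have $Y_k\gtrsim u_k^2$ and $\|\hat y_k\|\lesssim u_k$, so

$$\mathrm{Tr}(B_{k+1})\le\mathrm{Tr}(B_k)-\frac{\|g_k\|^2}{a_k}+C.$$

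Hence $\sum_{k<N}1/a_k\lesssim N$ and $\det B_N\lesssim N^n$. By (3.23), the geometric mean of $D_0,\dots,D_{N-1}$ is bounded away from zero. This contradicts $\sum_kD_k\le\bar f$.

Under Assumption C, Lemma 3.4 now gives $f_k\to0$ and $x_k\to x^*$. Its proof also shows that $\nabla^2f(x^*)$ is positive definite.

If $x_k\to x^*$, then eventually $\omega_k=\gamma_k=1$ and $\phi_k=\delta\|g_k\|$. For this iteration with Wolfe steps, it is proved in [18, Theorems 3.8 and 4.3] that $\{B_k^{-1}\}$ is bounded, that

$$\|(B_k-\nabla^2f(x^*))d_k\|=o(\|d_k\|),$$

and that the unit step eventually satisfies (2.1). The displayed relation implies that $g(x_k+d_k)=o(\|d_k\|)$ and that $-g_k^Td_k/\|d_k\|^2$ is bounded away from zero. Hence the unit step eventually satisfies (2.2). It satisfies (2.3) by local convexity. The Dennis–Moré theorem [5] completes the proof. □

## §4. Applications

Assumption B is easy to check when $c$ is quadratic. With $s=x'-x$, its left side is

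$$\tfrac14\|c''[s,s]\|+\|s\|\,\left\|J\left(\tfrac{x+x'}2\right)s\right\|.$$

By compactness, Assumption B holds if, at every point $x$, the equations $c''[s,s]=0$ and $J(x)s=0$ imply $s=0$.

**(1) The extended Rosenbrock function.** Let $n=2m$ and

$$F=\sum_{i=1}^m(1-x_{(2i-1)})^2,\qquad c_{(i)}=x_{(2i)}-x_{(2i-1)}^2.$$

Parts (1) and (2) of Assumption A hold for any $\bar f$ and $\bar c$. The equation $c''[s,s]=0$ forces the odd components of $s$ to vanish, and $Js=0$ then forces the even ones to vanish. Hence Assumption B holds. Assumption C holds with $x^*=(1,\dots,1)^T$, because

$$t(x)^2=\sum_{i=1}^m\frac{4(1-x_{(2i-1)})^2}{1+4x_{(2i-1)}^2}.$$

Thus Theorems 3.3 and 3.9 apply for every even $n$.

**(2) The Rosenbrock function.** For $n=2$, affine invariance removes the restrictions on $x_0$ and $\kappa$.

**Corollary 4.1.** *Apply the standard BFGS method with the line search* (2.1)–(2.3) *to* (1.2). *Let $\kappa\ge1$, let $x_0$ be arbitrary, and let $K^{-1}I\preceq B_0\preceq KI$ with $K\ge2$. Then, for $0<\varepsilon\le1$, an iterate with $f\le\varepsilon$ is found within*

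$$C\left((\kappa f_0)^{1/3}+\ln\frac{\kappa K}\varepsilon\right)$$

*iterations. If $c(x_0)=0$, then at least $(\kappa f_0)^{1/3}/C$ iterations are needed to reach $f\le f_0/4$. The constant $C$ depends only on $\sigma_1$ and $\sigma_2$.*

*Proof.* For $\ell>0$, substitute $x_{(1)}=1+\ell v$ and $x_{(2)}=1+2\ell v+\ell^2w$. Then

$$\ell^{-2}f=v^2+\frac{\kappa\ell^2}2(w-v^2)^2.$$

As in (1), the pair $F=v^2$, $c=w-v^2$ satisfies Assumptions A(1), A(2), B and C with $\bar f=\bar c=1$. Let $\kappa_0$ be its threshold, and choose $\ell^2=\max\{f_0,\kappa_0/\kappa\}$. The new problem has initial value at most $1$ and parameter $\max\{\kappa f_0,\kappa_0\}$.

The BFGS method and conditions (2.1)–(2.3) are invariant under this transformation, provided that $B_0$ is replaced by

$$P^TB_0P,\qquad P=\begin{pmatrix}1&0\\2&\ell\end{pmatrix}.$$

This replaces $K$ by at most $K(5+\ell^2+5\ell^{-2})$, where $\ell^2\le f_0+\kappa_0$ and $\ell^{-2}\le\kappa$. The upper bound follows from (3.12) with the tolerance $\min\{1,\varepsilon/\ell^2\}$.

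For the lower bound, we may assume $\kappa f_0\ge\kappa_0$, so that $\ell^2=f_0$. Then $|v|=1$ at the start, while $f\le f_0/4$ requires $|v|\le1/2$. Theorem 3.3 gives the result. □

In particular, the standard BFGS method with this line search converges on the Rosenbrock function from every initial point and every initial matrix. From $x_0=(-1,1)^T$ with $B_0=I$, it takes $\Theta(\kappa^{1/3})$ iterations to reach any fixed tolerance $\varepsilon\le1$.

**(3) Quadratic penalty functions.** Let Assumption A hold, and use choice (iii) with $\xi=0$, $B_0=I$ and $\kappa=1/\varepsilon\ge\kappa_0$. By (3.21), an iterate with $r\le\varepsilon$ is found within $O(\varepsilon^{-2})$ iterations. By (3.1), this iterate satisfies

$$\min_{\eta\in R^m}\|\nabla F+J^T\eta\|\le\varepsilon,\qquad\|c\|\lesssim\varepsilon.$$

This is the same order as the standard bound for steepest descent on a fixed smooth function, although the Lipschitz constant of $g$ is now of order $1/\varepsilon$.

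For the orthogonality constraint $X^TX=I$, let $c$ be the upper triangle of $X^TX-I$. The rank condition holds for small $\bar c$. Since $c''[S,S]$ is the upper triangle of $2S^TS$, Assumption B holds as well, and choice (ii) achieves the same bound.

## §5. Conclusion

We have determined the order in $\kappa$ of the number of iterations needed to follow a narrow curved valley. Under Assumptions A and B and the line search (2.1)–(2.3), no descent method crosses the valley in fewer than order $\kappa^{1/3}$ iterations. The unmodified BFGS method attains this order in two variables, and a modified scaling BFGS method attains it in every dimension. With a quartic term, the upper bound for the scaled method holds under Assumption A alone.

The lower bound does not cover nonmonotone or curvilinear searches. The upper bounds do not cover the spectral scaling factors of [3] and [18], which need not stay in a fixed interval. It remains open whether the unscaled BFGS method attains the order $\kappa^{1/3}$ for $n\ge3$.
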